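# The Price of Learning to Search: Dirichlet Users Are Nearly the Hardest for Every Question Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

In repeated generalized binary search, a system identifies one of $M$ items per interaction by asking noiseless binary questions from a pool $\mathcal Q$. Its regret at scale $C$ is its number of questions minus $C$ times that of the best fixed policy. We characterize this regret for each pool separately, with some slack in the scale. First, if the scale is multiplied by any fixed $1+\varepsilon$, the minimax regret against arbitrary target sequences is at most $O(\log|\mathcal Q|)$ times the Bayes regret for i.i.d. targets under the worst Dirichlet prior. This factor is independent of $M$ and of the horizon, and its order is optimal. Second, up to the same factor and a constant-factor change of scale, the total regret is an explicit sum of squares over the leaves of a decision tree. Third, a randomized polynomial-time learner attains this sum, up to a constant, on every fixed sequence, at a scale larger by a polylogarithmic factor.

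## 1 Introduction

A content discovery system leads its user through menus to a movie, a restaurant or a song. Since the user returns, the system can rearrange its menus around past searches. Catalogs are large, however, and one user searches for only a small part of them. Whether personalization pays off that early should depend on which questions the system can ask.

A single search with known preferences is the problem of *generalized binary search (GBS)* [5]. Its best polynomial-time approximation ratio is $\Theta(\log M)$ unless P = NP [4, 10]. Wen, Kveton and Bhamidipati [16] introduced the repeated problem, in which targets are drawn i.i.d. from an unknown distribution (see also [17]). They gave a Bayesian optimal algorithm and bounded its scaled regret under a Dirichlet prior by $O(\tau^{1/2+\delta})$. The bound takes effect after more than $M^2$ interactions. They left targets that are not i.i.d. for future work.

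General online methods handle arbitrary sequences [13], also with approximate optimization [12]. Recently, Dewasurendra [7] showed that Dirichlet sampling has regret $O(\sqrt{M\tau})$ for every bounded proper loss. For GBS these general bounds are polynomial in $M$, and they come with no lower bound for the pool at hand. Other work treats lists and search trees [3], competes with non-adaptive question lists [9], or estimates a prior from repeated tasks [18]. A dimension that sums decision tree costs appears in [11], for the different problem of PAC learning from query feedback. Abernethy *et al.* [1] expressed minimax regret as a maximum over stochastic processes, and noted that i.i.d. processes can be far from the worst.

In this paper, we determine the price of learning for every pool, up to a logarithmic factor and slack in the scale. The Dirichlet model of [16] turns out to contain nearly the hardest users, even among arbitrary sequences. The price has a combinatorial formula. On a single catalog, this formula can be of order $\log^2M$ for one natural pool and $M\log M$ for another. We also give efficient algorithms whose regret is governed by it. To our knowledge, no such pool-by-pool characterization was known.

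## 2 Model

Let $\Phi$ be a set of $M\ge2$ items. Let $\mathcal Q$ be a pool of at least two binary questions, such that any two items differ on some question. We write $\log$ for $\log_2$.

A *state* $x$ is a sequence of $|x|$ question-answer pairs whose set $\Phi_x$ of consistent items is nonempty. It is *terminal* if $|\Phi_x|=1$, and *open* otherwise. A *partial policy* $U$ is a finite decision tree whose nodes are states, starting from the empty state, and whose internal nodes are open. A *policy* $T$ is a partial policy with only terminal leaves. It asks $N(T,\phi)$ questions on target $\phi$. We may assume that policies skip questions whose answers are already determined, so there are finitely many of them.

For $w\in\mathbb R_+^\Phi$, write $w(A)=\sum_{\phi\in A}w(\phi)$ and
$$F(w)=\min_T\langle w,N(T,\cdot)\rangle .$$
The function $F$ is monotone, positively homogeneous and concave, and hence superadditive. Let $F_x$ be the same function for the catalog $\Phi_x$.

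A *certificate* for $\phi$ in $\Phi_x$ is a set of questions that separates $\phi$ from all other items of $\Phi_x$ (a teaching set [8]). Let $\kappa_x(\phi)$ be the least size of one, and write $\kappa(\phi)$ when $x$ is empty.

In interaction $t=1,2,\dots$, a *learner* chooses a policy, possibly at random, based on the earlier targets. It then identifies the target $\phi_t$. Let $\mathrm{cost}_s$ be its number of questions in the first $s$ interactions, and let $w$ be the vector of target counts. For a horizon $\tau$ and a scale $C\ge1$, define
$$\begin{aligned}
\mathbf{Reg}^{\rm adv}(\tau,C)&=\inf_{\rm learner}\ \max_{0\le s\le\tau}\ \max_{\phi_1,\dots,\phi_s}\ \mathbb E[\mathrm{cost}_s-CF(w)],\\
\mathbf{Reg}^{\rm iid}(\tau,C)&=\inf_{\rm learner}\ \max_{0\le s\le\tau}\ \sup_{\pi}\ \mathbb E[\mathrm{cost}_s-CsF(\pi)],\\
\mathbf{Reg}^{\rm Dir}(\tau,C)&=\sup_{\alpha}\ \max_{0\le s\le\tau}\ \inf_{\rm learner}\ \mathbb E_{\pi\sim{\rm Dir}(\alpha)}\mathbb E[\mathrm{cost}_s-CsF(\pi)].
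\end{aligned}$$
In the last two lines, the targets are i.i.d. from $\pi$. The second line is the minimax value of the scaled regret of [16]. We write $\tau=\infty$ for the supremum over horizons. Since $\mathbb EF(w)\le sF(\pi)$,
$$0\le\mathbf{Reg}^{\rm Dir}(\tau,C)\le\mathbf{Reg}^{\rm iid}(\tau,C)\le\mathbf{Reg}^{\rm adv}(\tau,C).\tag{1}$$

## 3 Learning algorithms

**Algorithm 1 (Bayesian search).** The input is a prior over target sequences. In interaction $t$, compute $p_t(\phi)=\mathbb P(\phi_t=\phi\mid\phi_1,\dots,\phi_{t-1})$ and apply a policy that attains $F(p_t)$.

This minimizes the expected cost under the prior. For a Dirichlet prior it is the algorithm of [16]. It need not be efficient. Our efficient algorithms learn only the top of a decision tree, and below it they use a search that ignores the user's history.

**Fallback search from a state $x$.** Greedy set cover gives each item a certificate in $\Phi$ of size $\tilde\kappa(\phi)\le(1+\ln M)\kappa(\phi)$. For $j\le M$, the routine $P_j$ takes as candidates the items of $\Phi_x$ with $\tilde\kappa\le j$. It splits the remaining candidates as evenly as possible until at most one is left, and then asks that item's greedy certificate. For $B=1,2,4,\dots$, the fallback runs $P_j$ for the largest $j$, if any, such that $P_j$ has depth at most $B$. It stops when the target is identified.

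**Algorithm 2 (i.i.d. targets).** Let $w$ be the current counts and $z_0=\ln(8|\mathcal Q|^2)$.

1. Compute $T$ with $\langle w,N(T,\cdot)\rangle\le O(\log M)F(w)$ by the polynomial-time algorithm of [10].
2. Follow $T$ until the state $x$ is terminal or $w(\Phi_x)<z_0(|x|+1)$.
3. If $x$ is open, run the fallback from $x$, reusing the answers to repeated questions.

For arbitrary sequences, we keep one growing partial policy for each $d=1,2,4,\dots$, up to the first $d\ge M$. Each is made of *stages*. A stage starts at an open state $x$ and holds a list of questions, initially empty. For $q\in\mathcal Q$, let $A_q$ be the items of $\Phi_x$ that give the minority answer to $q$, with ties broken arbitrarily. At most one item of $\Phi_x$ lies in no $A_q$, and we call it the *center*.

A *walk* begins in the stage of the empty state and asks the listed questions in order. When the target lies in $A_q$ for the question just asked, the walk enters the stage that starts at the current state, creating it if necessary. The walk ends at a terminal state or at the end of a list. Each new stage at least halves the version space, so a walk visits at most $\log M$ stages.

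With $c_0\ge1$ the constant of Lemma 2 below, set
$$g_d=(d+1)\lceil\log(4|\mathcal Q|)\rceil,\qquad J=\lceil2\log M\rceil+1,$$
$$k_d=2g_dJ\lceil2\ln M\rceil\lceil\log M\rceil,\qquad B_d=3c_0Ck_d\log M.$$

**Algorithm 3 (arbitrary targets).** The input is a scale $C$. Discard all stages after every $M^2$ interactions. In each interaction, make the following attempt for $d=1,2,4,\dots$ until the target is identified.

1. Walk the $d$-th partial policy, and let $y$ be the final state. Stop if $y$ is terminal.
2. If the last stage has a center with $\tilde\kappa\le d(1+\ln M)$, ask its greedy certificate.
3. Run the fallback from $y$ for at most $B_d$ questions.
4. If the target is still not identified, the attempt *fails* at the last stage. Let $f$ be the number of times this stage has been fed. If $f<2g_dJ$, then with probability $2^{-\lfloor f/(2g_d)\rfloor}$ *feed* it the target at the end of the interaction.

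A feed appends at most $\lceil2\ln M\rceil$ questions to the stage's list, as specified in Lemma 3. Walks therefore have length at most $k_d$.

## 4 Performance of the learning algorithms

Our first result nearly reverses (1).

**Theorem 1:** *For every $\Phi$ and $\mathcal Q$, every horizon $\tau$, every $C\ge1$ and every $0<\varepsilon\le1$,*
$$\mathbf{Reg}^{\rm adv}(\tau,(1+\varepsilon)C)\le O(\varepsilon^{-6}\log|\mathcal Q|)\cdot\mathbf{Reg}^{\rm Dir}(\tau,C).$$

Hidden constants are absolute unless stated otherwise. The learner in Theorem 1 comes from minimax duality. We do not claim that it is the Bayes rule of a Dirichlet prior.

Next we identify the value that these regrets share. Define the *hardness* of a state and of the pool by
$$h_C(x)=\max_{\pi}\big[F_x(\pi)-C\,(|x|+\langle\pi,\kappa_x\rangle)\big]_+,\qquad
H(C)=\frac1{4C}\max_U\sum_{x\text{ leaf of }U}h_C(x)^2 .$$
Here $\pi$ ranges over distributions on $\Phi_x$, and $U$ over partial policies. Thus $h_C(x)$ is the excess of the cost of finding an item at $x$ over $C$ times the cost of reaching $x$ and confirming a correct guess. It vanishes at terminal states and is at most $|\Phi_x|$, so $H(C)\le M^2$.

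**Theorem 2:** *For every $\Phi$ and $\mathcal Q$, every $C\ge1$ and every $0<\varepsilon\le1$,*
$$\mathbf{Reg}^{\rm Dir}(\infty,C)\ge\Omega(\varepsilon^3)\,H((1+\varepsilon)C),$$
$$\mathbf{Reg}^{\rm adv}(\infty,(1+\varepsilon)(C+1))\le O(\varepsilon^{-3}\log|\mathcal Q|)\,H(C).$$

For example, let the items be pairs $(i,z)$, where $i$ is one of $b$ categories and $z\in\{0,1\}^K$, with $K\ge1$ and $b\ge10CK$. The pool contains all questions "is the category $i$?". In both versions below, $K\le\kappa\le K+1$ and $F_x(\pi)\le b+K$, so $h_C\le b$. Searching among $b$ equally likely items with the same $z$ costs at least $(b-1)/2$.

- *Nested attributes.* Add the questions "is the category $i$, with $z_j=1$?". After any yes, the version space is a subcube and has hardness zero. So at most one leaf of a partial policy contributes. The empty state has hardness at least $b/4$, and hence $H(C)=\Theta(b^2/C)$.
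- *Shared attributes.* Add instead the questions "is $z_j=1$?". Asking all of them gives $2^K$ leaves of hardness at least $b/4$. Also $\sum_xh_C(x)^2\le bM$ for every partial policy. Hence $H(C)=\Theta(2^Kb^2/C)$.

For fixed $C$ and $b=\Theta(K)$, these values are $\Theta(\log^2M)$ and $\Theta(M\log M)$.

**Theorem 3:** *Algorithms 2 and 3 take polynomial time per interaction. For every $\Phi$, $\mathcal Q$ and $C\ge1$:*

*(a) If targets are i.i.d. from $\pi$, the expected number of questions of Algorithm 2 in interaction $t+1\ge2$ is at most*
$$O(C\log^2M)\,F(\pi)+O(\log M\log|\mathcal Q|)\,H(C)/t .$$

*(b) On every fixed target sequence, with counts $w$, the expected total cost of Algorithm 3 with input $C$ is at most*
$$O(C\log^4M\log|\mathcal Q|)\,F(w)+O(H(C)).$$

Algorithm 2 does not need to know $C$. By Theorem 2, when $C\ge2$, every learner has worst-case regret $\Omega(H(C))$ at scale $C/2$, regardless of its running time. Finally, the logarithm in Theorem 1 is necessary, even if the scale may grow by any constant factor.

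**Theorem 4:** *For every $C\ge6$ there are instances with $|\mathcal Q|\to\infty$ on which $\mathbf{Reg}^{\rm iid}(\infty,6)=O(\log^2|\mathcal Q|)$ and $\mathbf{Reg}^{\rm adv}(\infty,C)=\Omega(\log^3|\mathcal Q|)$. The constants depend on $C$.*

### 4.1 Proofs of Theorems 1 and 2

For a partial policy $U$, let $\ell_U(\phi)=|x|+\kappa_x(\phi)$, where $x$ is the leaf that $\phi$ reaches. For $\lambda\in\mathbb R_+^\Phi$, put
$$W_U(\lambda)=\langle\lambda,\ell_U\rangle+\sum_{x\text{ open leaf}}\lambda(\Phi_x)^2,\qquad
G(\tau,C)=\sup_{U,\ \lambda(\Phi)\le\tau}\big[F(\lambda)-CW_U(\lambda)\big].$$
We prove the following for $0<\delta\le1/3$:
$$\mathbf{Reg}^{\rm adv}(\tau,(1+5\delta)C)\le6\delta^{-3}\ln(8|\mathcal Q|)\,G(\tau,C),\tag{2}$$
$$\mathbf{Reg}^{\rm Dir}(\tau,C)\ge\tfrac12\delta^3\,G(\tau,(1+5\delta)C),\tag{3}$$
$$G(\infty,C+1)\le H(C)\le G(\infty,C).\tag{4}$$
Theorem 1 follows from (2) and (3) with $\delta=\varepsilon/15$. Theorem 2 follows from all three with $\delta=\varepsilon/5$.

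The main difficulty in (2) is that a rare target may cost nearly $M$ questions. We avoid this by splitting its cost into a part that does not depend on the policy and a sum of indicators.

Asking $q$ at $x$ lowers the certificate size of each item by zero or one. Let $D_{x,q}\subseteq\Phi_x$ be the items for which it does not drop. If $U$ asks $q_x$ at $x$, telescoping along each path gives
$$\ell_U=\kappa+\sum_{x\text{ internal}}\mathbf 1_{D_{x,q_x}}.\tag{5}$$
We control the indicators by a depth-dependent union bound, a familiar device for decision trees [14].

**Lemma 1:** *Consider any random sequence of at most $\tau$ targets, padded to length $\tau$ with a null symbol. Let $p_t$ be as in Algorithm 1, let $\Lambda=\sum_tp_t$, and let $0<\delta\le1$. There is a random variable $Z\ge1$ with $\mathbb EZ\le\ln(8|\mathcal Q|)$ and $\mathbb P(Z>z_0)\le1/|\mathcal Q|$ such that*
$$\Lambda(A)\le(1+\delta)w(A)+2Z(|x|+1)/\delta\tag{6}$$
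*for every state $x$ and every $A\in\{\Phi_x\}\cup\{D_{x,q}:q\in\mathcal Q\}$.*

*Proof.* Since $1-e^{-\delta}\ge\delta/(1+\delta)$,
$$\mathbb E\big[e^{-\delta\mathbf 1\{\phi_t\in A\}}\mid\phi_1,\dots,\phi_{t-1}\big]\le e^{-\delta p_t(A)/(1+\delta)}.$$
Hence $Y_A=\exp\big(\frac{\delta}{1+\delta}\Lambda(A)-\delta w(A)\big)$ has mean at most one. There are at most $(2|\mathcal Q|)^{k+1}$ pairs $(x,A)$ with $|x|=k$. So
$$Y=\sum_{(x,A)}(4|\mathcal Q|)^{-|x|-1}Y_A$$
also has mean at most one. Take $Z=\ln(4|\mathcal Q|(1+Y))$. Then $\ln Y_A\le(|x|+1)Z$, which gives (6). Jensen's and Markov's inequalities give the two bounds on $Z$. ∎

**Proof of (2).** The game defining $\mathbf{Reg}^{\rm adv}$ is finite. By the minimax theorem, as in [1], it suffices to bound the expected regret of Algorithm 1 under an arbitrary prior over sequences of length at most $\tau$. Its expected cost is $\mathbb E\sum_tF(p_t)\le\mathbb EF(\Lambda)$.

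Fix an outcome, and let $T$ attain $F(w)$. Obtain $U$ by cutting each path of $T$ at its first state with $w(\Phi_x)<2Z(|x|+1)/\delta^2$. At an internal node of $U$, (6) gives
$$\Lambda(D_{x,q_x})\le(1+\delta)w(D_{x,q_x})+\delta w(\Phi_x).$$
Sum over the internal nodes and use (5). Since $\ell_U\le N(T,\cdot)$ and $\sum_{x\text{ internal}}w(\Phi_x)\le F(w)$,
$$\langle\Lambda,\ell_U\rangle\le(1+2\delta)F(w)+\langle\Lambda-w,\kappa\rangle.\tag{7}$$

At an open leaf, (6) gives $\Lambda(\Phi_x)\le6Z(|x|+1)/\delta^2$, and $\ell_U\ge|x|+1$ on $\Phi_x$. With $L=6Z/\delta^3\ge1$, it follows that
$$L\,W_U(\Lambda/L)\le(1+\delta)\langle\Lambda,\ell_U\rangle .$$
The vector $\Lambda/L$ has mass at most $\tau$. By the definition of $G$,
$$F(\Lambda)=L\,F(\Lambda/L)\le(1+\delta)C\langle\Lambda,\ell_U\rangle+L\,G(\tau,C).$$
Substitute (7) and take expectations. The function $\kappa$ does not depend on the outcome, so $\mathbb E\langle\Lambda-w,\kappa\rangle=0$. Finally, $(1+\delta)(1+2\delta)\le1+5\delta$. ∎

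**Proof of (3).** Fix $U$ and $\lambda$ with $s=\lambda(\Phi)\le\tau$. By continuity we may assume that every coordinate of $\lambda$ is positive. Put $\mu=\lambda/s$, $n=\lceil s\rceil$ and $a=\delta^2n$. We use the prior ${\rm Dir}(a\mu)$.

By the stick-breaking representation [15], a draw from this prior can be written as $\pi=\sum_{j\ge1}V_j\mathbf 1_{\{X_j\}}$. Here the $X_j$ are i.i.d. from $\mu$, the weights $V_j$ are independent of them, and $\mathbb EV_j=\frac1{1+a}\big(\frac a{1+a}\big)^{j-1}$.

*The cost when $\pi$ is known.* Divide the $X_j$ into consecutive blocks $i=0,1,\dots$ of size $n$. The policy $T_i$ follows $U$ to a leaf $x$. If $x$ is open, it asks questions that separate the block's items in $\Phi_x$ until at most one remains. It then asks a smallest certificate of that item in $\Phi_x$, and finishes arbitrarily.

On a member $X_j$ of the block, this costs at most $\ell_U(X_j)$ plus the number of other members in the same open leaf. Thus
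$$\mathbb EN(T_i,X_j)\le\langle\mu,\ell_U\rangle+(n-1)\sum_{x\text{ open leaf}}\mu(\Phi_x)^2\le W_U(\lambda)/s .$$

Block $i$ has expected weight $(1-\rho^2)\rho^{2i}$, where $\rho^2=(1+1/a)^{-n}\le a/n=\delta^2$. Let $r_i=(1-\rho)\rho^i$, so that $\sum_ir_i=1$. Interleave the policies by giving the $k$-th question of $T_i$ the time stamp $k/r_i$ and asking questions in order of their stamps. At most $\sum_i\lfloor ur_i\rfloor\le u$ stamps are at most $u$. So the resulting policy costs at most $\min_iN(T_i,\phi)/r_i$ on each $\phi$, and
$$\mathbb EF(\pi)\le\sum_i\frac{(1-\rho^2)\rho^{2i}}{r_i}\cdot\frac{W_U(\lambda)}s\le\frac{1+\delta}{1-\delta}\cdot\frac{W_U(\lambda)}s .$$

*The cost of a learner.* After $t\le\delta a$ observations, the posterior mean is coordinatewise at least $\frac a{a+t}\mu\ge\mu/(1+\delta)$. So each of the first $m=\lfloor\delta a\rfloor+1$ interactions costs at least $F(\mu)/(1+\delta)$ in expectation. We have $\delta^3s\le m\le n\le\tau$, and the Bayes regret after $m$ interactions is at least
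$$\frac m{s(1+\delta)}\Big[F(\lambda)-\frac{(1+\delta)^2}{1-\delta}\,CW_U(\lambda)\Big].$$
Since $(1+\delta)^2/(1-\delta)\le1+5\delta$ and $\mathbf{Reg}^{\rm Dir}\ge0$, this proves (3). ∎

**Proof of (4).** Given $U$ and $\lambda$, follow $U$ and then search optimally in the leaf that is reached. This shows
$$F(\lambda)\le(C+1)\langle\lambda,\ell_U\rangle+\sum_{x\text{ open leaf}}\lambda(\Phi_x)h_C(x).$$
Each term of the sum is at most $C\lambda(\Phi_x)^2+h_C(x)^2/(4C)$. This gives the first inequality.

For the second, let $U$ attain $H(C)$, let $\pi_x$ attain $h_C(x)$ at each leaf, and take $\lambda=\sum_x\frac{h_C(x)}{2C}\pi_x$. By superadditivity and $F(\pi_x)\ge F_x(\pi_x)$,
$$F(\lambda)-CW_U(\lambda)\ge\sum_x\Big(\frac{h_C(x)^2}{2C}-\frac{h_C(x)^2}{4C}\Big)=H(C).\qquad∎$$

### 4.2 Proof of Theorem 3

The first lemma uses the standard balance argument for greedy search [5].

**Lemma 2:** *The fallback runs in polynomial time. There is an absolute constant $c_0\ge1$ such that, for every $C\ge1$, the fallback from $x$ identifies any $\phi\in\Phi_x$ within*
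$$c_0\log M\,\big(h_C(x)+C|x|+C\kappa(\phi)\log M\big)$$
*questions.*

*Proof.* Let $S$ be a set of at least two candidates of $P_j$, and let $\pi_S$ be uniform on it. Then $F_x(\pi_S)\le R:=h_C(x)+C(|x|+j)$.

Let $\gamma$ be the largest fraction of $S$ that gives the minority answer to a question. In any policy, follow the majority answers of $S$. After $k<1/(2\gamma)$ questions, more than half of $S$ remains, and hence at least two items. Thus $F_x(\pi_S)\ge1/(4\gamma)$, and $\gamma\ge1/(4R)$.

Consequently $P_j$ has depth at most $4R\ln M+1+j$. Its depth is computable in polynomial time, because its splitting tree has at most $M$ leaves. The fallback succeeds once $B$ reaches the depth of $P_{\tilde\kappa(\phi)}$, having asked at most four times that many questions. ∎

**Proof of (a).** Apply Lemma 1 to the first $t$ targets with $\delta=1$, so that $\Lambda=t\pi$. No question is asked twice, so the event $Z>z_0$ contributes at most one to the expected cost. Otherwise, every state satisfies
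$$t\pi(\Phi_x)\le2w(\Phi_x)+2z_0(|x|+1).$$

Let $U$ be the part of $T$ that the algorithm follows. Its internal nodes have $t\pi(\Phi_x)\le4w(\Phi_x)$. So its expected depth under $\pi$ is $\bar k\le O(\log M)F(w)/t$.

Its open leaves have $\pi(\Phi_x)\le4z_0(|x|+1)/t$. The inequality $h\le C(|x|+1)+h^2/(4C(|x|+1))$ then gives
$$\sum_{x\text{ leaf}}\pi(\Phi_x)h_C(x)\le C(\bar k+1)+4z_0H(C)/t .$$
Now apply Lemma 2, using $\mathbb EF(w)\le tF(\pi)$ and $1\le\langle\pi,\kappa\rangle\le F(\pi)$. ∎

The feeding procedure adapts the online set cover algorithm of Alon *et al.* [2]. An item of a stage is *covered* if it lies in $A_q$ for some listed $q$. Algorithm 3 feeds only uncovered items.

**Lemma 3:** *There is a polynomial-time procedure that appends at most $\lceil2\ln M\rceil$ questions per feed and ensures that each $A_q$ contains at most $\log(4|\mathcal Q|)$ fed items, counted with multiplicity.*

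*Proof.* Give each question the initial weight $u_q=1/|\mathcal Q|$, and double it whenever an item of $A_q$ is fed. Put $u(\phi)=\sum_{q:\phi\in A_q}u_q$. We maintain the invariant
$$\Psi=\sum_{\phi\text{ uncovered}}M^{u(\phi)}\le M^2,$$
which holds initially. It implies that a fed item has $u(\phi)\le2$ before the doubling. So $u_q\le4$ always, which is the claim.

At a feed, the weight increases $\Delta_q$ sum to at most two. Make $\lceil2\ln M\rceil$ independent draws, each appending $q$ with probability $\Delta_q/2$ and nothing with the remaining probability. An item whose weight rises by $\Delta$ stays uncovered with probability at most $M^{-\Delta}$. Hence $\Psi$ does not increase in expectation. The method of conditional expectations finds draws for which it does not increase. ∎

**Proof of (b).** First take a sequence of length at most $M^2$, and let $T^*$ attain $F(w)$. Fix $d$. Call an item *good* if $N(T^*,\phi)\le d$, and *bad* otherwise. Let $\nu_d$ be the number of interactions with a bad target. Feeds and failures are good or bad according to their targets.

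*Few stages have a good failure.* A good item has $\kappa\le d$. By Lemma 2, it can fail after a walk ending at $y$ only if $h_C(y)>Ck_d$. In particular, no attempt fails when $d\ge M$.

Choose one such $y$ in each stage that has a good failure. Lists grow only by appending, so all these states are nodes of one partial policy. States from different stages at the same nesting level are not ancestors of one another, so they are leaves of a pruning of it. There are at most $\log M$ levels. By the definition of $H$, the number of such stages is at most
$$\sigma_d=\frac{4H(C)\log M}{Ck_d^2}.$$

*A stage has at most $g_d$ good feeds.* A good center is identified in step 2, so it is never fed. Follow $T^*$ for up to $d$ steps, using the majority answers of the stage. A good item of the stage that lies in none of the corresponding sets $A_q$ follows this path and is identified on it. So there is at most one such item, and unless it is the center, one more set covers it. Thus $d+1$ sets contain all good fed items, and Lemma 3 applies.

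*Counting failures.* Give weight $2^j$ to a feed made with probability $2^{-j}$. Call a stage *full* after $2g_dJ$ feeds. The expected total weight of good feeds equals the expected number of good failures at stages that are not full. The same holds for bad feeds, whose expected total weight is therefore at most $\nu_d$.

Suppose that the last feed of a stage has weight $2^j$. Its good feeds then weigh at most $g_d2^j$ in total. If $j\ge1$, the stage had $2g_d$ feeds of weight $2^{j-1}$, and at least $g_d$ of them were bad. So its good weight is at most $g_d$ plus twice its bad weight. A full stage has bad weight at least $g_d2^{J-1}\ge M^2$, which bounds the number of its later failures.

The expected number of good failures is thus at most $3\nu_d+g_d\sigma_d$. There are at most $\nu_d$ bad failures.

*Counting questions.* An attempt at $d$ costs $O(B_d)$, and $B_{2d}\le2B_d$. The number of interactions is at most $F(w)$. So the expected total cost is
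$$O(B_1)F(w)+\sum_dO(B_d)\,(\nu_d+g_d\sigma_d).$$
Here $B_d=O(Cd\log^4M\log|\mathcal Q|)$ and $\sum_dd\,\nu_d\le2F(w)$. Since $k_d=\Theta(g_d\log^3M)$, we have $B_dg_d\sigma_d=O(H(C)/\log M)$. There are $O(\log M)$ values of $d$, which proves the bound.

For a longer sequence, sum over the blocks of $M^2$ interactions and use superadditivity. A complete block has $F\ge M^2\ge H(C)$, so its additive term is absorbed. Only the last block's term remains. ∎

### 4.3 Proof of Theorem 4

Fix a power of two $b\ge2$ with $b\ge48C\log b$. For large $d$, put $K=d\log b$ and $\theta=db$. Take $d$ complete $b$-ary trees of height $d$. The *color* of a non-root node consists of the index of its tree and its position among its siblings. There are $\theta$ colors, and the nodes of one color can be given distinct $K$-bit names.

An item is a pair $(v,z)$, with $v$ a non-root node and $z\in\{0,1\}^K$. Its *label* is the name of $v$ followed by $z$. There are three kinds of questions:

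- *Color:* does $v$ have color $c$?
- *Bit:* does $v$ have color $c$, with label bit $j$ equal to one?
- *Chain:* does $v$ lie on the path from a root to the node $u$, including $u$?

Thus $\log|\mathcal Q|=\Theta(d)$. After any yes, $2K$ further questions suffice. Every target needs at least $K$ questions, one for each bit of $z$.

*Arbitrary sequences.* Place a pointer at each root. In each of $\lfloor d^2/2\rfloor$ interactions, choose uniformly a pointer that is not at a leaf, move it to a uniformly random child $v$, and use the target $(v,0)$.

Given the past, the target is uniform on $n\ge\theta/2$ items, and each question is answered yes by at most one of them. So any learner pays at least $(n-1)/2\ge\theta/8$ in expectation. In hindsight, starting with the chain questions of the final pointers costs at most $d+2K\le3K$ per target. Since $3CK\le\theta/16$, the regret at scale $C$ is $\Omega(d^3)$.

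*I.i.d. targets.* For a list $\xi$ of $\theta$ color or chain questions, let $I_\xi(\phi)$ be the position of the first yes, or $\theta$ if there is none. Consider the policy that asks $\xi$ and then the color questions until it gets a yes, and then finishes. It costs at most $2I_\xi+2K$. The learner uses the list that minimizes the empirical mean of $I_\xi$.

Some list satisfies $\langle\pi,I_\xi\rangle\le F(\pi)+1$. To obtain it, take the all-no path of an optimal policy and replace its bit questions by their color questions. Append the color question of the item at its end, and truncate or pad to length $\theta$.

Let $\eta_t$ be the largest difference between empirical and true probability, after $t$ targets, over unions of at most $\theta$ yes-sets of color or chain questions. Each $I_\xi$ is a sum of $\theta$ indicators of complements of such unions. So the expected cost of the next interaction is at most
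$$2F(\pi)+2+4\theta\,\mathbb E\eta_t+2K .$$

The intersection of a chain with a sample is determined by the deepest sample node on it. Hence, for $t\ge\theta$, the unions cut out at most $S=(2et/\theta)^\theta$ subsets of any $t$ points. The Vapnik–Chervonenkis inequality [6] gives $\mathbb E\eta_t\le2\sqrt{2\ln(2S)/t}$.

Since $K/\theta$ depends only on $b$, there is a constant $c_b$ such that $4\theta\,\mathbb E\eta_t\le K$ for all $t\ge c_b\theta$. From then on the expected cost is at most $6F(\pi)$, because $F(\pi)\ge K\ge2$. The first $O(d)$ interactions cost $O(d)$ each, so the regret at scale 6 is $O(d^2)$. ∎

## 5 Future work

The proofs of Theorems 1 and 2 also apply to multi-way questions, with $|\mathcal Q|$ replaced by the number of question-answer pairs. We leave three directions open. The first is the exact scale $C=1$, where the slack in Theorem 1 prevents a comparison between arbitrary and i.i.d. targets. The second is to reduce the losses in scale in Theorem 3 to the single logarithm of the offline problem. The third is noisy answers, under which the system may never observe the target exactly.
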